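# Asymptotically exact convex relaxations for attractive models and for sparse models under a spectral condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex upper bounds on the log partition function $\Phi$ of a binary Markov random field, built from conditional entropies on connected sets of at most $k$ variables. In two settings we prove convergence as $k$ grows, at a rate independent of the number $n$ of variables.

First, for every attractive Ising model, on any graph, at any temperature and with fields of arbitrary signs, the relative error in $\Phi$ is $O((\log\log k)^{-1/2})$. For these models we obtain a deterministic polynomial-time approximation scheme for $\Phi$ (though not for the partition function itself), and we show that the relative error of the Bethe approximation to $\Phi$ vanishes as the girth grows.

Second, consider couplings of arbitrary signs on a graph of bounded degree, with eigenvalues in an interval of length one. A Gaussian smoothing adapted to the couplings, combined with semidefinite constraints, gives error at most $\epsilon n$ at a level depending only on $\epsilon$ and the degree. Here local consistency cannot replace the semidefinite constraints, and the length one cannot be increased for all degrees unless P = NP.

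**Keywords:** Variational inference; marginal polytope; semidefinite constraints; conditional entropy; supermodularity; Bethe approximation; rounding.

## 1 Introduction

A convex variational method for a graphical model has two ingredients: an outer bound on the marginal polytope, and a concave upper bound on the entropy. Wainwright and Jordan [23] paired a hierarchy of semidefinite outer bounds with a Gaussian bound on the entropy of a smoothed spin vector. They asked how the two ingredients interact, and proposed combining semidefinite constraints with convex entropies of Kikuchi type. A basic question behind this proposal is whether a relaxation of polynomial size can reach any prescribed accuracy on large graphs with strong interactions.

Positive answers are known for dense models [19, 10], which behave like mixtures of product distributions. For general attractive models without fields, Li and Risteski [13] gave a relaxation that is accurate within a constant factor; see [2] for more recent relaxations. Outside the variational framework, attractive models can be handled by Monte Carlo methods when all fields have the same sign [11], and the Bethe formula is known for constant fields on locally tree-like graphs [4].

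With fields of both signs, as in the experiments of [23], approximating the partition function of an attractive model is equivalent to the open problem #BIS of approximately counting independent sets in bipartite graphs [9]. We know of no published approximation scheme even for its logarithm.

For couplings of mixed sign, a spectral condition implies rapid mixing [1, 5] and, on sparse graphs, locality of the free energy [16]. These results do not address convex relaxations.

This paper proves convergence in both settings. Theorem 1 treats all attractive models, and more generally binary models with supermodular potentials of bounded arity. Theorem 2 treats bounded-degree models under the spectral condition. The outer bound plays different roles in the two cases: local consistency suffices in the first, but fails at every fixed level in the second (Proposition 1). We also derive guarantees for marginals and for the Bethe approximation. The levels required by our proofs are far too large for practical use.

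The entropy bound we use is the conditional entropy decomposition of Globerson and Jaakkola [8]; see also [17, 19]. Our contribution is a way to round it. We extract from a feasible point the noise variables of a triangular transformation [12, 20], and show that they are nearly independent on small sets. The argument for this step is a pigeonhole over conditional entropies, as in correlation rounding [18]. Replacing these variables by independent noise then produces a true distribution with almost the same objective value.

## 2 Problem set-up

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$; the ordering of the vertices is arbitrary. For $C\subseteq V$ we write $C_{<s}=\{t\in C:t<s\}$ and $C_{\ge s}=C\setminus C_{<s}$. A function $f$ on $\{-1,+1\}^n$ defines the distribution

$$p(\mathbf x)=\exp\{f(\mathbf x)-\Phi\},\qquad \Phi=\log\sum_{\mathbf x}\exp f(\mathbf x).$$

Our main example is the Ising model

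$$f(\mathbf x)=\sum_{s\in V}\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t, \tag{1}$$

which is *attractive* if every $\theta_{st}\ge0$. By the Gibbs variational principle,

$$\Phi=\max_X\big\{\mathbb E f(X)+H(X)\big\}, \tag{2}$$

where $X$ ranges over random vectors in $\{-1,+1\}^n$.

### 2.1 Outer bounds

A *region* is a vertex set that induces a connected subgraph, and a *$k$-region* is a region with at most $k$ vertices. A function of $\mathbf x$ is *$k$-local* if it depends only on the spins in one $k$-region.

Consider vectors $\mu=(\mu_S)$ indexed by the subsets of $k$-regions, with $\mu_\emptyset=1$. We write $\mathbb E_\mu$ for the linear functional that sends $\prod_{s\in S}x_s$ to $\mu_S$. The set $\mathrm{LOCAL}_k$ consists of those $\mu$ for which

$$\tau_C(x_C)=2^{-|C|}\sum_{S\subseteq C}\mu_S\prod_{s\in S}x_s\ \ge\ 0$$

for every $k$-region $C$. The $\tau_C$ are then probability distributions that agree on overlaps.

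The set $\mathrm{SDEF}_k$ consists of those $\mu$ that extend to symmetric differences in such a way that $M_k[\mu]=(\mu_{S\triangle T})_{S,T}$ is positive semidefinite. On the complete graph, this is the constraint used in [23]. The indicator of a configuration equals its own square, so $\mathrm{SDEF}_k\subseteq\mathrm{LOCAL}_k$. Both sets contain the moments of every true distribution.

If $\mu\in\mathrm{SDEF}_k$, the functions $v_1,\dots,v_n$ are $k$-local, and $Z\succeq0$, then

$$\sum_{s,t}Z_{st}\,\mathbb E_\mu[v_sv_t]\ \ge\ 0. \tag{3}$$

### 2.2 Entropy bounds

For $\mu\in\mathrm{LOCAL}_k$, define

$$H_k(\mu)=\sum_{s}\ \min_{C\ni s}\ H_\mu(x_s\mid x_{C_{<s}}), \tag{4}$$

where each minimum is over $k$-regions.

We also need a smoothed version. Let $B_\ell(s)$ be the ball of radius $\ell$ around $s$, and let $D\ge2$ bound the sizes of these balls. Let $A$ be a symmetric matrix with operator norm $\|A\|\le1$ and with $A_{st}=0$ for $t\notin B_\ell(s)$. Each row of $A$ then has $\ell_1$ norm at most $\sqrt D$. Put

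$$\mathbf y=A\mathbf x+\mathbf g,$$

where $\mathbf g$ is an independent standard Gaussian vector. Any $\mu\in\mathrm{LOCAL}_{kD}$ determines the joint law of $(x_C,y_C)$ for every $k$-region $C$. For $k\ge D$, with $h$ denoting differential entropy, define

$$H^A_k(\mu)=\sum_s\ \min_{C\ni s}\ h_\mu(y_s\mid y_{C_{<s}})-\frac n2\log(2\pi e)+\sum_sH_\mu(x_s\mid y_{B_\ell(s)}). \tag{5}$$

The two relaxations are

$$\Phi_k=\max_{\mu\in\mathrm{LOCAL}_k}\big\{\mathbb E_\mu f+H_k(\mu)\big\},\qquad \Phi_k^A=\max_{\mu\in\mathrm{SDEF}_{kD}}\big\{\mathbb E_\mu f+H^A_k(\mu)\big\}. \tag{6}$$

**Lemma 1 (Upper bounds).** *Suppose that $f$ is a sum of $k$-local functions. Then both problems in (6) are concave maximizations, and both values are at least $\Phi$.*

*Proof.* A conditional entropy is the infimum, over predictors, of an expected logarithmic loss, and this loss is linear in $\mu$. Hence (4) and (5) are concave and upper semicontinuous.

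For a true distribution, the chain rule gives $H(\mathbf x)\le H_k$, since removing conditioning variables cannot decrease entropy. The same argument applied to $H(\mathbf x)=h(\mathbf y)-h(\mathbf g)+H(\mathbf x\mid\mathbf y)$ gives $H(\mathbf x)\le H_k^A$. Now use (2). $\square$

For fixed $k$, $D$ and $\eta>0$, both values can be computed within $\eta n$ in polynomial time (Appendix A).

## 3 Rounding by innovations

In this section $\mathbf z$ stands for either $\mathbf x$ (the *binary case*, with $\mu\in\mathrm{LOCAL}_k$) or $\mathbf y$ (the *smoothed case*, with $\mu\in\mathrm{LOCAL}_{kD}$). The vector $\mathbf z$ need not have a joint law. However, each computation under $\mu$ in this section involves only the $z_t$ in a single $k$-region, together with independent auxiliary variables, and so takes place on a true probability space.

For $\kappa\le k$, let $e_s(\kappa)$ be the minimum conditional entropy of $z_s$ given $z_{C_{<s}}$, over $\kappa$-regions $C\ni s$. It is non-increasing in $\kappa$.

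### 3.1 Policies and innovations

Fix a level $\kappa$. For each $s$, choose a region $C_s$ attaining $e_s(\kappa)$, and let $P_s=(C_s)_{<s}$. We represent $z_s$ as

$$z_s=Q_s(U_s).$$

The *policy* $Q_s$ is a monotone function determined by $z_{P_s}$. The *innovation* $U_s$ is independent of $z_{P_s}$ and has a fixed law $\gamma$.

**Binary case.** Here $\gamma$ is uniform on $[0,1]$. Let $q_s=\mathbb P_\mu(x_s=1\mid x_{P_s})$, and let $\xi_s$ be independent uniform variables. Put $U_s=q_s\xi_s$ if $x_s=1$, and $U_s=q_s+(1-q_s)\xi_s$ otherwise. The policy $Q_s(u)$ equals $+1$ for $u\le q_s$ and $-1$ for $u>q_s$. We set

$$b=2,\qquad \Lambda=\log2.$$

**Smoothed case.** Here $\gamma$ is standard normal, with distribution function $F_0$. Let $F_s$ be the conditional distribution function of $y_s$ given $y_{P_s}$. Put $Q_s=F_s^{-1}\circ F_0$ and $U_s=Q_s^{-1}(y_s)$. Since $F_s$ is a mixture of translates of $F_0$ by at most $\sqrt D$, the policy is smooth with positive derivative, and

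$$|Q_s(u)-u|\le\sqrt D\quad\text{for all }u. \tag{7}$$

We set

$$b=2\sqrt D,\qquad \Lambda=\tfrac12\log(1+D).$$

In both cases, the possible values of $Q_s(u)$ at a given $u$ lie in an interval of length $b$. Let $\mathrm{ent}(Q)$ denote the entropy of $Q(u)$ when $u\sim\gamma$. Then $\mathrm{ent}(Q_s)$ lies in a fixed interval of length $\Lambda$, and $\mathbb E_\mu\,\mathrm{ent}(Q_s)=e_s(\kappa)$. In particular,

$$e_s(1)-e_s(k)\le\Lambda. \tag{8}$$

Under a true distribution, conditioning on the entire past would make the innovations independent. The next lemma measures what is lost by conditioning on part of it.

**Lemma 2 (Local independence).** *Let $W$ be a $w$-region, where $w\kappa\le k$, and put $\Gamma(W)=\sum_{t\in W}[e_t(\kappa)-e_t(w\kappa)]$. Then, for every $s\in W$,*

$$\mathrm{KL}\big(\mathrm{law}(U_W)\,\|\,\gamma^W\big)\le\Gamma(W),\qquad I\big(Q_s\,;\,U_{W_{\ge s}}\mid U_{W_{<s}}\big)\le\Gamma(W).$$

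*Proof.* The set $C=\bigcup_{t\in W}C_t$ is a $w\kappa$-region. For $t\in W$, let $\mathcal F_t$ be generated by $z_{C_{<t}}$ and the auxiliary variables $\xi_r$ with $r<t$.

Compare the conditional laws of $U_t$ given $\mathcal F_t$ and given $z_{P_t}$; the latter is $\gamma$. They arise from the corresponding conditional laws of $z_t$ through the same kernel, from whose output $z_t$ can be recovered. Such a kernel preserves relative entropy. Therefore

$$I(U_t;\mathcal F_t)=I(z_t\,;\,z_{C_{<t}}\mid z_{P_t})\le e_t(\kappa)-e_t(w\kappa).$$

By the chain rule, the two quantities in the lemma equal

$$\sum_{t\in W}I(U_t;U_{W_{<t}})\qquad\text{and}\qquad\sum_{t\in W_{\ge s}}I(U_t;Q_s\mid U_{W_{<t}}).$$

The variables $U_{W_{<t}}$ are $\mathcal F_t$-measurable, and so is $Q_s$ when $s\le t$. Each summand is thus at most $I(U_t;\mathcal F_t)$. $\square$

### 3.2 Averaged policies

Assign to each vertex $s$ a region $W_s\ni s$, called its *window*. Let $\rho_s$ be the conditional law of $Q_s$ given the innovations $U_t$ with $t\in W_s$ and $t<s$. We fix a version that is defined for all values of these innovations and is supported on the policies described above. Put

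$$\bar Q_s=\int Q\,d\rho_s(Q),\qquad \bar z_s=\bar Q_s(U_s),\qquad \bar e_s=\int\mathrm{ent}(Q)\,d\rho_s(Q).$$

These are fixed functions of the innovations $U_t$ with $t\in W_s$ and $t\le s$. They can therefore also be evaluated on independent variables $U_1,\dots,U_n$ of law $\gamma$. We write $\mathbb E_\gamma$ for the corresponding expectation.

For a region $N\ni s$, the set $W(N)=\bigcup_{t\in N}W_t$ is a region containing $W_s$. Define two errors:

$$\alpha(N)=\mathrm{KL}\big(\mathrm{law}(U_{W(N)})\,\|\,\gamma^{W(N)}\big),\qquad \beta(s,N)=\frac1{b^2}\,\mathbb E_\mu\big(\mathbb E_\mu[z_s\mid U_{W(N)}]-\bar z_s\big)^2.$$

Since $\mathbb E_\mu\bar e_s=e_s(\kappa)\ge e_s(k)$, Pinsker's inequality gives

$$\mathbb E_\gamma\,\bar e_s\ \ge\ e_s(k)-\Lambda\sqrt{\alpha(N)/2}. \tag{9}$$

**Lemma 3 (Choice of level and windows).** *Let $d\ge2$ and $m\ge1$ be integers. Put $w=d^m$ and $T=\lceil 2mw\Lambda\rceil$, and suppose that $k\ge w^T$. Let $\omega$ be any probability distribution on pairs $(s,N)$, where $N$ is a $d$-region containing $s$. Then there are a level $\kappa\le k/w$ and windows of size at most $w/d$ such that*

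$$\mathbb E_{(s,N)\sim\omega}\big[\alpha(N)+\beta(s,N)\big]\le\frac1m.$$

*Proof.* Construct innovations at each of the $T$ levels $\kappa=1,w,\dots,w^{T-1}$, and write $\mathrm{avg}_\kappa$ for the average over these levels. We first choose one system of windows for all levels, and select the level afterwards.

Start from $W_s=\{s\}$, and consider the potential

$$\Pi=\mathbb E_\omega\ \mathrm{avg}_\kappa\ \mathbb E_\mu\,\mathrm{var}(z_s\mid U_{W_s}).$$

It is non-negative, and initially at most $b^2/4$. Let

$$\sigma_\kappa(s,N)=\mathbb E_\mu\big(\mathbb E_\mu[z_s\mid U_{W(N)}]-\mathbb E_\mu[z_s\mid U_{W_s}]\big)^2.$$

In one round, every vertex $s$ simultaneously replaces $W_s$ by $W(N)$, where $N$ maximizes $\mathrm{avg}_\kappa\,\sigma_\kappa(s,N)$ among the $d$-regions containing $s$. The round multiplies the largest window size by at most $d$. It lowers $\Pi$ by at least $\mathbb E_\omega\,\mathrm{avg}_\kappa\,\sigma_\kappa$. Hence, at the start of one of the first $m$ rounds, the windows have size at most $d^{m-1}$ and satisfy

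$$\mathbb E_\omega\ \mathrm{avg}_\kappa\ \sigma_\kappa(s,N)\le\frac{b^2}{4m}. \tag{10}$$

Fix these windows. Both $\mathbb E_\mu[z_s\mid U_{W_s}]$ and $\bar z_s$ are averages of $Q(U_s)$. The first uses the conditional law of $Q_s$ given $U_{W_s}$, and the second uses $\rho_s$. They differ by at most $b$ times the total variation distance between these laws. By Pinsker's inequality and Lemma 2,

$$\mathbb E_\mu\big(\mathbb E_\mu[z_s\mid U_{W_s}]-\bar z_s\big)^2\le\tfrac12b^2\,\Gamma(W_s).$$

Orthogonality of conditional expectations and the first part of Lemma 2 now give

$$\alpha(N)+\beta(s,N)\le\Gamma(W(N))+b^{-2}\sigma_\kappa(s,N)+\tfrac12\Gamma(W_s).$$

For a fixed $w$-region $W$, the sum of $\Gamma(W)$ over the levels telescopes. By (8),

$$\mathrm{avg}_\kappa\,\Gamma(W)\le\frac{w\Lambda}{T}\le\frac1{2m}.$$

Together with (10), this bounds the average of $\alpha+\beta$ over $\omega$ and $\kappa$ by $\frac1{2m}+\frac1{4m}+\frac1{4m}=\frac1m$. Some level does at least as well as the average. $\square$

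## 4 Attractive models

A function $f_a$ on $\{-1,+1\}^{N}$ is *supermodular* if

$$f_a(x\vee x')+f_a(x\wedge x')\ge f_a(x)+f_a(x')$$

for all $x,x'$. Examples are $\theta_sx_s$ for any $\theta_s$, and $\theta_{st}x_sx_t$ for $\theta_{st}\ge0$. We write $\mathrm{osc}f_a=\max f_a-\min f_a$.

Given $p\in[0,1]^N$, draw one uniform variable $\zeta\in[0,1]$, and set $X_s=+1$ exactly when $\zeta\le p_s$. The *Lovász extension* is $\hat f_a(p)=\mathbb E f_a(X)$. For supermodular $f_a$, it is the largest expectation of $f_a$ over all distributions with $\mathbb P(x_s=1)=p_s$ for every $s$ [14]. Using the same $\zeta$ for two vectors shows that

$$|\hat f_a(p)-\hat f_a(p')|\le\mathrm{osc}f_a\sum_{s\in N}|p_s-p_s'|. \tag{11}$$

**Theorem 1.** *Let $f=\sum_af_a(x_{N_a})$, where each $f_a$ is supermodular and each $N_a$ is a $d$-region, $d\ge2$. Put*

$$\Omega=n\log2+\sum_a|N_a|\,\mathrm{osc}f_a.$$

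*For every integer $m\ge1$ and every $k\ge d^{\,2m^2d^m}$,*

$$\Phi\ \le\ \Phi_k\ \le\ \Phi+\Omega\sqrt{\frac3{2m}}. \tag{12}$$

*In particular, every attractive Ising model (1) satisfies*

$$\Phi\ \le\ \Phi_k\ \le\ \Big(1+\frac{12}{\sqrt m}\Big)\Phi\qquad\text{whenever } k\ge2^{8^m}. \tag{13}$$

**Remarks:** The bound (13) places no restriction on the degrees, the strength of the couplings or the fields. Since $\Phi\ge n\log2$, Appendix A turns it into a deterministic polynomial-time approximation scheme for $\Phi$.

The theorem remains true with $\mathrm{SDEF}_k$ in place of $\mathrm{LOCAL}_k$. By flipping the spins on one side, it also covers repulsive models on bipartite graphs. It cannot extend to all repulsive models unless P = NP, since the zero-temperature limit would give an approximation scheme for MAX-CUT.

*Proof of Theorem 1:* Fix $\mu\in\mathrm{LOCAL}_k$ and use the binary case of Section 3. Give weight $\log2$ to each pair $(s,\{s\})$. For every $a$ and every $s\in N_a$, add weight $\mathrm{osc}f_a$ to the pair $(s,N_a)$. The total weight is $\Omega$. Normalize to obtain $\omega$, and apply Lemma 3, whose hypothesis holds because $T\le2md^m$.

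Let

$$p_s=\tfrac12(1+\bar z_s)=\rho_s\{q:q\ge U_s\},$$

where a policy is identified with its threshold $q$. Draw $U_1,\dots,U_n$ and $\zeta$ independently and uniformly from $[0,1]$, and set

$$X_s=+1\iff\zeta\le p_s.$$

This defines a true random vector $X$. We bound its entropy and then its energy.

*Entropy.* The spins $X_1,\dots,X_{s-1}$ are functions of $\zeta,U_1,\dots,U_{s-1}$. Hence

$$H(X)\ge\sum_sH(X_s\mid\zeta,U_1,\dots,U_{s-1}).$$

Fix $U_1,\dots,U_{s-1}$, which determine $\rho_s$. The map $u\mapsto\rho_s\{q\ge u\}$ is non-increasing and left-continuous. Thus $X_s=+1$ exactly when $U_s\le q^\zeta$, where

$$q^\zeta=\max\{u\in[0,1]:\rho_s\{q\ge u\}\ge\zeta\}.$$

For uniform $\zeta$, the quantile $q^\zeta$ has law $\rho_s$. The $s$-th conditional entropy therefore equals $\mathbb E_\gamma\bar e_s$. By (9),

$$H(X)\ge H_k(\mu)-\log2\,\sum_s\sqrt{\alpha(\{s\})/2}. \tag{14}$$

*Energy.* Fix $a$, write $N=N_a$, and put $p_s'=\mathbb P_\mu(x_s=1\mid U_{W(N)})$ for $s\in N$. The extremal property of the Lovász extension, applied conditionally on $U_{W(N)}$, gives

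$$\mathbb E_\mu f_a\le\mathbb E_\mu\hat f_a(p').$$

Since $b=2$, we have $\mathbb E_\mu|p_s'-p_s|\le\sqrt{\beta(s,N)}$. Moreover, $\hat f_a(p)$ is a function of $U_{W(N)}$ with oscillation at most $\mathrm{osc}f_a$, and $\mathbb E_\gamma\hat f_a(p)=\mathbb Ef_a(X)$. By (11) and Pinsker's inequality,

$$\mathbb E_\mu f_a\le\mathbb Ef_a(X)+\mathrm{osc}f_a\Big(\sqrt{\alpha(N)/2}+\sum_{s\in N}\sqrt{\beta(s,N)}\Big). \tag{15}$$

*Conclusion.* Combining (14), (15) and (2), and then applying the Cauchy–Schwarz inequality and Lemma 3, we obtain

$$\mathbb E_\mu f+H_k(\mu)\ \le\ \Phi+\Omega\ \mathbb E_\omega\big[\sqrt{\alpha/2}+\sqrt\beta\,\big]\ \le\ \Phi+\Omega\sqrt{\frac3{2m}}.$$

This proves (12).

For an attractive Ising model we take $d=2$, so that

$$\Omega=n\log2+2\sum_s|\theta_s|+4\sum_{(s,t)}\theta_{st}.$$

Apply (2) to the uniform distribution, to the uniform distribution on the two constant vectors, and to a vector of signs aligned with the fields. This gives

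$$\Phi\ge n\log2,\qquad\Phi\ge\sum\theta_{st},\qquad\Phi\ge\sum|\theta_s|-\sum\theta_{st}.$$

Hence $\Omega\le9\Phi$. Since $9\sqrt{3/2}<12$ and $2m^22^m\le8^m$, the bound (13) follows. $\square$

## 5 Couplings of mixed sign

We now allow arbitrary signs in (1). Let $J$ be the symmetric matrix with $J_{st}=\theta_{st}$ on edges and zeros elsewhere. Its *spectral width* is $\lambda_{\max}(J)-\lambda_{\min}(J)$.

### 5.1 Choice of smoothing

Suppose that the width is at most one, and write $\lambda=\lambda_{\min}(J)$. The matrix $R=J-\lambda I$ has its spectrum in $[0,1]$. Smoothing with $R^{1/2}$ turns the Ising distribution into a log-concave density, an observation of Bauerschmidt and Bodineau [1]. We use a local approximation to this square root.

For $t\in[0,1]$, let $\ell Z_t$ be binomial with parameters $(\ell,t)$. Then $\pi_\ell(t)=\mathbb E\sqrt{Z_t}$ is a polynomial of degree at most $\ell$. It vanishes at $0$, and for $t>0$,

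$$0\le t-\pi_\ell(t)^2=\mathrm{var}\sqrt{Z_t}\le\mathbb E\big(\sqrt{Z_t}-\sqrt t\big)^2\le\frac{\mathrm{var}\,Z_t}{t}\le\frac1\ell.$$

Consequently $A=\pi_\ell(R)$ meets the requirements of Section 2.2, and

$$A^2\ \preceq\ R\ \preceq\ A^2+\ell^{-1}I. \tag{16}$$

The matrix $A$ depends on the couplings but not on the fields.

### 5.2 Convergence under the spectral condition

**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Let $J$ have spectral width at most one, and let the fields be arbitrary. For integers $\ell,m\ge1$, put $D=(\Delta+1)^\ell$ and $A=\pi_\ell(R)$. If $k\ge D^{\,2m^2D^{2m+1}}$, then*

$$\Phi\ \le\ \Phi^A_k\ \le\ \Phi+n\Big(\frac1{2\ell}+\frac{13D}{\sqrt m}\Big). \tag{17}$$

**Remarks:** Choosing $\ell$ and then $m$ makes the error at most $\epsilon n$, at a level depending only on $\epsilon$ and $\Delta$. The moment matrix then has $O(n)$ rows.

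For every width bound greater than one, Galanis, Kalavasis and Kandiros [7, Theorem 1.3] give a degree bound and a constant $c>0$ for which approximating $\Phi$ within $cn$ is NP-hard. Unless P = NP, no polynomial-time method therefore reaches a larger width for all degrees.

*Proof of Theorem 2:* Fix $\mu\in\mathrm{SDEF}_{kD}$.

*Step 1: passing to the smoothed variables.* Define $\Psi=\sum_s\Psi_s$, where

$$\Psi_s(\mathbf y)=\log2\cosh\big((A\mathbf y)_s+\theta_s\big)-\tfrac12y_s^2.$$

Gaussian integration and the left inequality in (16) give

$$\log\int e^{\Psi}\,d\mathbf y-\frac n2\log2\pi=\log\sum_{\mathbf x}\exp\Big\{\sum_s\theta_sx_s+\tfrac12\mathbf x^TA^2\mathbf x\Big\}\le\Phi-\frac{\lambda n}2. \tag{18}$$

The right inequality in (16), together with (3), gives

$$\mathbb E_\mu f\le\sum_s\theta_s\mathbb E_\mu x_s+\tfrac12\mathbb E_\mu[\mathbf x^TA^2\mathbf x]+\frac{\lambda n}2+\frac n{2\ell}.$$

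Put $u_s=(A\mathbf y)_s+\theta_s$. Using the predictor $e^{x_su_s}/(2\cosh u_s)$, we find

$$H_\mu(x_s\mid y_{B_\ell(s)})\le\mathbb E_\mu[\log2\cosh u_s-x_su_s].$$

Moreover,

$$\sum_s\mathbb E_\mu[x_su_s]=\sum_s\theta_s\mathbb E_\mu x_s+\mathbb E_\mu[\mathbf x^TA^2\mathbf x],\qquad \sum_s\mathbb E_\mu y_s^2=\mathbb E_\mu[\mathbf x^TA^2\mathbf x]+n.$$

Combining these relations with (5) yields

$$\mathbb E_\mu f+H_k^A(\mu)\le\mathbb E_\mu\Psi(\mathbf y)+\sum_se_s(k)-\frac n2\log2\pi+\frac{\lambda n}2+\frac n{2\ell}. \tag{19}$$

*Step 2: averaging the policies.* Apply Lemma 3 in the smoothed case, with $d=D^2$ and with $\omega$ uniform on the pairs $(s,N_s)$, where $N_s=B_{2\ell}(s)$. Its hypothesis holds because $\Lambda\le D/2$. Write $\alpha_s$ and $\beta_s$ for the errors of the pair $(s,N_s)$, write $\bar{\mathbf y}$ for $\bar{\mathbf z}$, and let $\mathbf v=\mathbf y-\bar{\mathbf y}$.

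The second derivative of $\log\cosh$ is at most one. Apply the resulting Taylor bound to each $\Psi_s$ on its own region, and sum over $s$:

$$\mathbb E_\mu\Psi(\mathbf y)\le\mathbb E_\mu\Psi(\bar{\mathbf y})+\sum_s\mathbb E_\mu\big[v_s\,\partial_s\Psi(\bar{\mathbf y})\big]-\tfrac12\,\mathbb E_\mu\big[\mathbf v^T(I-A^2)\mathbf v\big]. \tag{20}$$

For fixed $\mathbf g$, each $v_s$ is a bounded $kD$-local function of $\mathbf x$. So is each product $v_sv_t$ with $(I-A^2)_{st}\ne0$. Since $I-A^2\succeq0$, we may apply (3) and integrate over $\mathbf g$. This shows that the last expectation in (20) is non-negative.

The derivative $\partial_s\Psi(\bar{\mathbf y})$ is a function of $U_{W(N_s)}$. By (7), its absolute value is at most $|U_s|+2\sqrt D$, so its $L^2$ norm is at most $3\sqrt D$. Conditioning on $U_{W(N_s)}$ and using the Cauchy–Schwarz inequality, we bound the $s$-th linear term by $3\sqrt D\cdot b\sqrt{\beta_s}$. Hence

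$$\mathbb E_\mu\Psi(\mathbf y)\le\mathbb E_\mu\Psi(\bar{\mathbf y})+6D\sum_s\sqrt{\beta_s}. \tag{21}$$

*Step 3: independent innovations.* The quantity $F=\Psi_s(\bar{\mathbf y})-\log2\cosh\theta_s$ is a function of $U_{W(N_s)}$, and

$$|F|\le|(A\bar{\mathbf y})_s|+\tfrac12\bar y_s^2.$$

Under both $\mathbb E_\mu$ and $\mathbb E_\gamma$, each $U_t$ is standard normal and $|\bar y_t|\le|U_t|+\sqrt D$. Under either law, the $L^2$ norm of $F$ is therefore at most

$$\sqrt D\,(1+\sqrt D)+\tfrac12(3^{1/4}+\sqrt D)^2\le5D.$$

For probability densities $r$ and $r'$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt r-\sqrt{r'})^2\le\mathrm{KL}(r\|r')$ give

$$\Big|\int F\,(r-r')\Big|\le\Big(2\int F^2(r+r')\Big)^{1/2}\,\mathrm{KL}(r\|r')^{1/2}.$$

Let $Y$ be the true random vector obtained by evaluating $\bar{\mathbf y}$ on independent innovations. It follows that

$$\mathbb E_\mu\Psi(\bar{\mathbf y})\le\mathbb E\Psi(Y)+10D\sum_s\sqrt{\alpha_s}. \tag{22}$$

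*Step 4: entropy.* By a change of variables,

$$\mathrm{ent}(Q)=\tfrac12\log(2\pi e)+\int\log Q'\,d\gamma.$$

Since $\bar Q_s'=\int Q'\,d\rho_s$, Jensen's inequality gives $\mathrm{ent}(\bar Q_s)\ge\bar e_s$. The chain rule and (9) then imply

$$h(Y)\ge\sum_sh(Y_s\mid U_1,\dots,U_{s-1})\ge\sum_s\mathbb E_\gamma\bar e_s\ge\sum_se_s(k)-D\sum_s\sqrt{\alpha_s}. \tag{23}$$

The Gibbs variational principle on $\mathbb R^n$ states that $\mathbb E\Psi(Y)+h(Y)\le\log\int e^\Psi$. Combining it with (18), (19) and (21)–(23), we conclude that

$$\mathbb E_\mu f+H_k^A(\mu)\le\Phi+\frac n{2\ell}+D\sum_s\big(11\sqrt{\alpha_s}+6\sqrt{\beta_s}\big).$$

By Lemma 3 and the Cauchy–Schwarz inequality, the last sum is at most $n\sqrt{157/m}\le13n/\sqrt m$. $\square$

### 5.3 Necessity of the semidefinite constraints

Both $H_k$ and $H_k^A$ are non-negative. The following example shows that no non-negative entropy bound can replace the constraints (3).

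**Proposition 1.** *For every $K$, there are arbitrarily large Ising models of degree $100$ and spectral width at most $4/5$ such that*

$$\max_{\mu\in\mathrm{LOCAL}_K}\mathbb E_\mu f\ \ge\ \Phi+n/10.$$

*Proof.* Take a $100$-regular bipartite graph of girth greater than $2K$. By [15], its edges can be signed so that the signed adjacency matrix has norm at most $2\sqrt{99}$. Use couplings $\pm1/50$ with these signs, and no fields. Then $\|J\|\le2/5$, so

$$\Phi\le n(\log2+1/5)<0.9\,n.$$

Every $K$-region is a tree, so exactly two configurations on it satisfy $\theta_{st}x_sx_t>0$ on all its edges. Give each of them probability $1/2$. These distributions are consistent, because the union of two intersecting $K$-regions is again a tree. The graph has $50n$ edges, so $\mathbb E_\mu f=n$. $\square$

## 6 Consequences for approximate inference

### 6.1 Marginals

Both theorems hold for all fields, and neither the constraints nor the entropy bounds depend on the fields. We can therefore pass from optimal values to optimizing arguments. Write $\widehat\mu_s$ for the mean of $x_s$ under a maximizer in (6).

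At a first-order transition, a change of the fields by $o(1)$ can alter most marginals while changing $\Phi$ by only $o(n)$. For attractive models we accordingly average over a common shift of the fields.

**Corollary 1.**

*(a) Consider an attractive Ising model and $k\ge2^{8^m}$. Suppose that $\epsilon=(4+\Omega/n)\sqrt{3/(2m)}$ is at most one. Let $\nu_s(c)$ be the exact mean of $x_s$ after $c$ is added to every field, and let $\widehat\mu(c)$ be a measurable choice of maximizer for the corresponding $\Phi_k$. Then*

$$\frac12\int_{-1}^1\frac1n\sum_s|\widehat\mu_s(c)-\nu_s(c)|\,dc\le4\sqrt\epsilon.$$

*(b) In Theorem 2, suppose that the width is at most $1-\delta$ with $\delta>0$, and write the error in (17) as $\epsilon n$. Then every maximizer for $\Phi_k^A$ satisfies*

$$\frac1n\sum_s(\widehat\mu_s-\mathbb E_p x_s)^2\le\frac{2\epsilon}\delta.$$

*Proof.* Let $\Phi(u)$ be the log partition function after a vector $u$ is added to the fields. A maximizer $\widehat\mu$ for $u=0$ remains feasible. If the relaxation has error at most $\epsilon n$ at $u$, then

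$$\sum_su_s\widehat\mu_s\le\Phi(u)-\Phi(0)+\epsilon n. \tag{24}$$

(a) Changing each field by at most $2$ increases $\Omega$ by at most $4n$. We may thus apply (24) at the shift $c$, with $u=t\mathbf 1_S$, where $t=\sqrt\epsilon$ and $S=\{s:\widehat\mu_s(c)>\nu_s(c)\}$. The exact means are non-decreasing in every field [6]. With $\mathcal M(c)=\sum_s\nu_s(c)$, we obtain

$$\sum_s\big(\widehat\mu_s(c)-\nu_s(c)\big)_+\le\mathcal M(c+t)-\mathcal M(c)+\epsilon n/t.$$

The symmetric argument bounds the negative parts. The total error is therefore at most

$$\mathcal M(c+t)-\mathcal M(c-t)+2\epsilon n/t.$$

Since $\mathcal M$ is monotone with values in $[-n,n]$, the average of this expression over $[-1,1]$ is at most $2tn+2\epsilon n/t=4n\sqrt\epsilon$.

(b) We recall why $\mathrm{cov}(\mathbf x)\preceq\delta^{-1}I$ for all fields. Let $R'=R+\eta I$ with $0<\eta<\delta$. The negative log density of $R'^{1/2}\mathbf x+\mathbf g$ has Hessian at least $I-R'$. The Brascamp–Lieb inequality [3] gives

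$$I+R'^{1/2}\,\mathrm{cov}(\mathbf x)\,R'^{1/2}\preceq(I-R')^{-1}.$$

Equivalently, $\mathrm{cov}(\mathbf x)\preceq(I-R')^{-1}$, and we let $\eta\to0$. It follows that

$$\Phi(u)-\Phi(0)\le\sum_su_s\mathbb E_px_s+\frac{\|u\|^2}{2\delta}.$$

Now take $u_s=\delta(\widehat\mu_s-\mathbb E_px_s)$ in (24). $\square$

### 6.2 Connection to the Bethe approximation

For an Ising model, the global optimum of the Bethe variational problem is

$$\Phi_{\rm Bethe}=\max_{\mu\in\mathrm{LOCAL}_2}\Big\{\mathbb E_\mu f+\sum_sH_\mu(x_s)-\sum_{(s,t)\in E}I_\mu(x_s;x_t)\Big\}.$$

Ruozzi [21] proved that $\Phi_{\rm Bethe}\le\Phi$ for attractive models with arbitrary fields. Theorem 1 supplies a converse on graphs without short cycles.

We use Vontobel's formula [22]:

$$\Phi_{\rm Bethe}=\limsup_{L\to\infty}\frac1L\log\mathbb E\,e^{\widetilde\Phi},$$

where $\widetilde\Phi$ is the log partition function of the model lifted to a uniformly random $L$-fold cover of $G$.

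**Corollary 2.** *Every attractive Ising model, with arbitrary fields, on a graph of girth greater than $2^{8^m}$ satisfies*

$$\Big(1-\frac{12}{\sqrt m}\Big)\Phi\ \le\ \Phi_{\rm Bethe}\ \le\ \Phi.$$

*Consequently, $\Phi-\Phi_{\rm Bethe}=o(n)$ along any sequence of attractive models with bounded degrees, bounded parameters, and $o(n)$ cycles of each fixed length.*

*Proof.* Put $k=2^{8^m}$, and let $\widetilde G$ be any $L$-fold cover. By the girth assumption, each $k$-region of $\widetilde G$ projects bijectively onto a $k$-region of $G$. Conversely, a $k$-region containing $s$ lifts to a region containing any prescribed copy of $s$.

Order the vertices of $\widetilde G$ according to their projections, breaking ties arbitrarily. Assign to each $k$-region of $\widetilde G$ the exact marginal of $p$ on its projection. This is a point of $\mathrm{LOCAL}_k$ for $\widetilde G$. Its objective value is $L$ times that of the exact moments on $G$, and hence at least $L\Phi$.

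The constant $\Omega$ of the lifted model is $L\Omega\le9L\Phi$. Applying (12) on $\widetilde G$ gives

$$\widetilde\Phi\ge L\Phi\,(1-12/\sqrt m).$$

This holds for every cover, so the first claim follows from the results of Vontobel and Ruozzi.

For the second claim, fix $m$ and delete one edge from each cycle of length at most $k$. Deleting an edge changes each of $\Phi$ and $\Phi_{\rm Bethe}$ by at most its coupling, so both change by $o(n)$. Apply the first claim, use $\Phi=O(n)$, and let $m\to\infty$. $\square$

## 7 Discussion

We have shown that conditional entropy bounds can be rounded without any assumption of correlation decay. Once a feasible point is described through its innovations, the remaining task is to combine the policies compatible with given innovations. For supermodular potentials we sort them, which requires only local consistency. Under the spectral condition we average them, and the semidefinite constraints supply the form of Jensen's inequality that this step needs.

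Several questions remain open. We do not know the true rate of convergence, and our bounds give no polynomial-time relative approximation to $e^\Phi$, so they do not settle #BIS. We also do not know whether Theorem 2 holds without the degree bound, or with the unsmoothed entropy $H_k$. Finally, it would be useful to learn how accurate these relaxations are at the small levels that can be solved in practice.

## A Solving the relaxations

Fix $k$, $D$ and $\eta>0$. Each conditional entropy in (4) and (5) is a function of one distribution $\tau$ on at most $2^{kD}$ spin configurations. We replace it by a minimum of boundedly many linear functions.

Take an integer $L\ge2^{kD}/\eta$. To each $\tau$, associate the distribution $\tau'$ proportional to $\lfloor L\tau\rfloor+1$. Only boundedly many $\tau'$ occur, and all have full support. Moreover $\tau\le(1+\eta)\tau'$, so $\mathrm{KL}(\tau\|\tau')\le\eta$.

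The expected logarithmic loss of the predictor computed from $\tau'$ is linear in $\tau$. It exceeds the conditional entropy by a conditional relative entropy. By data processing and the chain rule, this excess lies between $0$ and $\mathrm{KL}(\tau\|\tau')$. Minimizing over the finitely many predictors therefore approximates each term from above within $\eta$.

The coefficients of these linear functions are logarithms, or Gaussian integrals in bounded dimension, and are needed only to accuracy $\eta$. Up to an error $O(\eta n)$, the problems in (6) thus become a linear program and a semidefinite program of polynomial size. In the latter, all variables can be bounded and the identity moment matrix is strictly feasible. Both can therefore be solved to the required accuracy in polynomial time.
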